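# The Integrality Gap of Fair Set Cover: A Dichotomy for Hereditary Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Fair Set Cover, the sets are divided into $k$ groups, and a cover must take a prescribed share from each group. When every group has enough sets, this requirement preserves the logarithmic approximation ratio of general set cover. Many applications, however, have structure that allows the set cover LP to be rounded with only a constant loss. We determine when such a guarantee survives fairness.

Consider any class of set systems closed under deleting sets and elements. We prove that the fair LP has an integrality gap bounded independently of $k$ if and only if (a) weighted set cover has a bounded integrality gap on the class, and (b) the class omits at least one laminar family. If (a) holds and (b) fails, the gap lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$. For every fixed class, both upper bounds give polynomial-time algorithms (randomized in the second case). They return exactly fair covers for arbitrary shares, provided that each group has enough sets. The constant in the bounded case is very large.

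## 1 Introduction

Set cover models the selection of facilities, licensees and team members, so it matters how the selected sets are distributed among demographic groups. Dehghankar, Raychaudhury, Sintos and Asudeh [7] introduced *Fair Set Cover* to control this distribution. They showed that, given enough sets in each group, exact parity is compatible with an $O(\log n)$-approximation on $n$ elements. In the worst case, fairness therefore costs almost nothing.

This comparison uses instances on which set cover is already hard. For disks in the plane, or neighborhoods in a sparse network, the natural linear program can be rounded within a constant factor [5]. On such classes a logarithmic guarantee is a substantial loss, and sometimes the LP cannot avoid it.

**Example 1.** Suppose that service areas are nested like a complete $D$-ary tree of depth $D$, where $D\ge2$. The elements are the leaves, and each non-root node is the set of leaves below it. Call this set system $\mathcal T_D$. Without fairness its LP is integral, for all weights.

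Now let the children of each internal node form a group. Giving each set the value $1/D$ covers every leaf and uses one unit of each group. Yet every integral cover contains an entire group, since otherwise we could walk from the root to a leaf through unselected nodes. There are at most $D^D$ groups, and rounding loses a factor $D$. ∎

We ask which classes of set systems allow a constant loss for any number of groups. Our main result is that, once the weighted integrality gap is bounded, *Example 1 is the only obstruction*. We call a class *hereditary* if it is closed under deleting sets and elements. No geometric assumption is needed. The contributions are the following.

- (§4) If weighted set cover has integrality gap at most $\alpha$ on a hereditary class, then the fair LP can be rounded with loss $O(\alpha\log 2k)$, for arbitrary shares. For disks this gives an $O(\log 2k)$-approximation. The best earlier ratio we know of is $O(\log \mathrm{OPT})$ [19], and $k\le \mathrm{OPT}$.
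- (§5) If the class also omits $\mathcal T_D$, then the loss is a constant depending only on $\alpha$ and $D$. The reason is structural: every fractional cover splits into subproblems that each need only a constant number of sets.
- (§6) Both conditions are necessary. Consequently, on a hereditary class with bounded weighted gap, the fair gap is either $O(1)$ or $(\log k)^{1-o(1)}$. No intermediate growth occurs.

As in [7], turning these bounds into exactly fair covers requires enough sets in each group (§3). Our lower bounds concern the LP, not computational hardness.

## 2 Application Demonstration

We illustrate the results on two applications proposed in [7], under the supply assumption of §3.

**Business licenses.** Each business serves a disk in the plane. The weighted gap of disks is constant [5], so Theorem 1 gives an $O(\log 2k)$-approximation. The same holds for hitting disks by points and for covering by halfspaces in $\mathbb R^3$. Unit disks cut arbitrary short intervals from a line, so they realize every $\mathcal T_D$. The bound on the gap is therefore tight up to a factor $O(\log\log k)$. If, for a fixed $t$, no $t$ disks share $t$ clients, then $\mathcal T_{t+1}$ is excluded and Theorem 2 gives a constant ratio.

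**Influencer selection.** Each person reaches everyone within a fixed distance $\rho$ in a network. Suppose the networks are planar or, more generally, come from a class of bounded expansion. The $\rho$-balls have only linearly many traces on any vertex set [15], so the weighted gap is constant [5]. These classes also bound the length of sequences $a_i,b_j$ with $\operatorname{dist}(a_i,b_j)\le\rho\iff i\le j$ [2]. A copy of $\mathcal T_D$ would give such a sequence of length $D$. Hence Theorem 2 gives a ratio independent of the number of groups.

## 3 Preliminaries

**Problem definition.** We are given a universe and a family $V$ of sets that covers it. The family is partitioned into groups $\mathcal S_1,\dots,\mathcal S_k$, with positive rational shares $f_h$ summing to one. A cover $X\subseteq V$ is *fair* if $|X\cap\mathcal S_h|=f_h|X|$ for every $h$. We write $\mathrm{OPT}$ for the size of a smallest fair cover. The case $f_h=1/k$ is called *count-parity*.

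**Notation.** We call the sets *vertices*. We identify each element with the collection $e\subseteq V$ of sets containing it, and call $e$ an *edge*. A cover is then a vertex set that meets every edge. For a vector $x$ and $A\subseteq V$, let $x(A)=\sum_{v\in A}x_v$. A *fractional cover* is a vector $x\ge0$ with $x(e)\ge1$ for every edge $e$.

A *subsystem* is obtained by choosing $V'\subseteq V$ and some edges that meet $V'$, and intersecting these edges with $V'$. A class is *hereditary* if it is closed under subsystems and isomorphism. A system is *laminar* if any two of its sets are nested or disjoint. Every laminar system is a subsystem of some $\mathcal T_D$, as one sees by embedding its inclusion forest. Thus a hereditary class omits a laminar system exactly when it omits some $\mathcal T_D$.

**Definition 1 (weighted gap).** A system has *weighted gap at most $\alpha$*, where $\alpha\ge1$, if the following holds in each of its subsystems. For all positive weights $w$ and every fractional cover $x$, there is a cover $X$ with $w(X)\le\alpha\, w\cdot x$. For a class $\mathcal C$, let $\alpha(\mathcal C)$ be the least bound valid for all its members, possibly infinite.

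**Definition 2 (fair gap).** The *fair gap* $\beta_k(\mathcal C)$ is the least $\beta$ with the following property. Take any system in $\mathcal C$, any partition into at most $k$ groups, and any budgets $t_h\ge1$. If a fractional cover satisfies $x(\mathcal S_h)\le t_h$ for all $h$, then some cover satisfies $|X\cap\mathcal S_h|\le\beta t_h$ for all $h$.

**The fair LP and the supply assumption.** Let $p$ be the least common denominator of the shares. The size of a fair cover is a multiple of $p$, so the following LP has value at most $\mathrm{OPT}$:
$$\min\{T:\ T\ge p,\ \ x\text{ is a fractional cover},\ \ x(\mathcal S_h)\le f_hT\ \text{ for all }h\}.\tag{1}$$
Its budgets $t_h=f_hT$ are at least one. Suppose we round them with loss $\beta$. We can then add unused sets to obtain an exactly fair cover of size $p\lceil\beta T/p\rceil\le(\beta+1)T$. For this step, we assume that group $h$ has at least $(\beta+1)f_h\mathrm{OPT}$ sets. This is the assumption of [7], with $\beta+1$ in place of its logarithmic factor.

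Conversely, all our lower bounds use equal budgets. They are therefore integrality gaps of (1) under count-parity, even if every group receives an unlimited supply of empty sets.

**Nets.** We use the $\varepsilon$-net theorem [4, 10]. Suppose the edges have VC-dimension at most $d\ge1$, and fix a distribution on $V$. Then $O((d/\varepsilon)\log(2/\varepsilon))$ independent samples meet all edges of measure at least $\varepsilon$, with probability at least $3/4$.

**Lemma 1.** *A system of weighted gap at most $\alpha$ has VC-dimension less than $4\alpha$.*

*Proof.* Restrict to a shattered set of $d$ vertices, and keep the edges containing at least $d/2$ of them. The constant vector $2/d$ is a fractional cover of value $2$. Every cover has more than $d/2$ vertices. Hence $d/2<2\alpha$. ∎

Throughout §4 and §5, the system has weighted gap at most $\alpha$, and $\alpha$ is known to the algorithms.

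## 4 Fair Set Cover with Bounded Weighted Gap

### 4.1 Random Sampling

A *sample at rate* $q\in\mathbb R_{\ge0}^V$ consists of independent Poisson variables $Z_v$ with means $q_v$. Its support is $R=\{v:Z_v\ge1\}$. An edge is *missed* if it is disjoint from $R$. Both of our algorithms rest on the next lemma, which says that a small part of $q$ nearly contains all the missed edges.

**Lemma 2.** *Let $0<\delta<1$ and $\theta=\theta(\delta)=64\alpha\delta^{-1}\ln(16/\delta)$. Fix weights $0<w_v\le W$ and take a sample at rate $q$. There is a vector $r$, depending on the sample, such that $0\le r\le q$, every missed edge satisfies $(q-r)(e)\le\theta$, and*
$$\mathbb E\exp\Big(\frac{w\cdot r-\delta\, w\cdot q}{16W}\Big)\le1.$$
*In particular, $\mathbb E[w\cdot r]\le\delta\, w\cdot q$.*

*Proof.* Assume first that all weights are integer powers of two. Put $\sigma=\delta/16$, $a=\ln(1/\sigma)$ and $\theta_0=\theta/2=2a\alpha/\sigma$. For $A\subseteq V$ and $c\in\mathbb R^V_{\ge0}$, define
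$$\Phi(A,c)=\min\{w\cdot b:\ 0\le b\le c,\ \ (c-b)(e)\le\theta_0\text{ whenever }e\cap A=\emptyset\}.$$
Enlarging $A$ cannot increase $\Phi$. By LP duality,
$$\Phi(A,c)=\max_{\lambda\ge0}\ \sum_v c_v\min\Big(w_v,\sum_{e\ni v}\lambda_e\Big)-\theta_0\sum_e\lambda_e,$$
where $\lambda$ is supported on the edges disjoint from $A$. Fixing a maximizer for each $(A,c)$ gives a vector $\psi(A,c)$ with $0\le\psi(A,c)\le w$ such that
$$\Phi(A,c)\le\Phi(A,c')+\psi(A,c)\cdot(c-c')\qquad\text{for all }c'\ge0.\tag{2}$$
Let $r$ be twice a minimizer for $\Phi(R,q/2)$. It has the required pointwise properties, and $w\cdot r=2\Phi(R,q/2)$.

*A cheap part of the sample.* The vector $Z/\theta_0$ fractionally covers the edges with $Z(e)>\theta_0$. Apply Definition 1 to these edges, restricted to $R$. We obtain $X\subseteq R$ that meets all of them and has $w(X)\le\alpha\, w\cdot Z/\theta_0$. In particular, $\Phi(X,Z)=0$.

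*Interpolation.* We pass from $(R,q/2)$ to $(X,Z)$ one weight at a time. Let $\omega_1>\dots>\omega_m$ be the distinct weights, and let $V_j$ be the vertices of weight $\omega_j$. For $0\le j\le m$, put
$$A^j=(X\cap V_{\le j})\cup(R\cap V_{>j}),$$
and let $c^j$ equal $Z$ on $V_{\le j}$ and $q/2$ on $V_{>j}$. Since $A^j\subseteq A^{j-1}$, monotonicity and (2) give
$$\Phi(A^{j-1},c^{j-1})\le\Phi(A^j,c^{j-1})\le\Phi(A^j,c^j)+\omega_j\Delta_j,$$
where
$$\Delta_j=\sum_{v\in V_j}\frac{\psi_v(A^j,c^{j-1})}{\omega_j}\Big(\frac{q_v}2-Z_v\Big).$$
Summing over $j$ yields $\Phi(R,q/2)\le\sum_j\omega_j\Delta_j$.

*The error in one step.* The coefficients $\psi_v/\omega_j$ in $\Delta_j$ lie in $[0,1]$. They depend only on $X\cap V_{\le j}$ and on the sample outside $V_j$. For a fixed $Y\subseteq V_{\le j}$, let $\Delta_j(Y)$ be the same expression with $Y$ in place of $X\cap V_{\le j}$.

For $t\in[0,1]$, the inequality $1-\exp(-t)\ge t/2$ implies
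$$\mathbb E\exp\big(t(q_v/2-Z_v)\big)\le1,\qquad \mathbb E\big[Z_v\exp\big(t(q_v/2-Z_v)\big)\big]\le q_v.$$
Condition on the sample outside $V_j$ and use $\mathbf 1[v\in R]\le Z_v$. This gives
$$\mathbb E\big[\mathbf 1[Y\subseteq R]\exp(\Delta_j(Y))\big]\le\prod_{v\in Y}q_v.$$
Multiply by $\sigma^{|Y|}$ and sum over all $Y\subseteq V_{\le j}$. The right sides sum to at most $\exp(\sigma q(V_{\le j}))$, and the sum inside the expectation includes $Y=X\cap V_{\le j}$. Hence
$$\xi_j=\Delta_j-a|X\cap V_{\le j}|-\sigma q(V_{\le j})\quad\text{satisfies}\quad\mathbb E\exp(\xi_j)\le1.$$

*The total error.* Put $\Xi=\sum_j\omega_j\xi_j$. Since $\sum_j\omega_j\le2W$, convexity gives $\mathbb E\exp(\Xi/(2W))\le1$. Since $\sum_{j\ge i}\omega_j\le2\omega_i$, we have
$$\Phi(R,q/2)\le\Xi+2a\,w(X)+2\sigma\, w\cdot q\le\Xi+\sigma\, w\cdot Z+2\sigma\, w\cdot q.$$
The Poisson moment generating function gives $\mathbb E\exp\big((\sigma\, w\cdot Z-2\sigma\, w\cdot q)/(2W)\big)\le1$. By Cauchy–Schwarz,
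$$\mathbb E\exp\Big(\frac{w\cdot r-(\delta/2)\, w\cdot q}{8W}\Big)=\mathbb E\exp\Big(\frac{\Phi(R,q/2)-4\sigma\, w\cdot q}{4W}\Big)\le1.$$

For general weights, round each one up to a power of two and replace $W$ by $2W$. The last assertion of the lemma follows from Jensen's inequality. ∎

### 4.2 Iterated Sampling Algorithm

**Algorithm.** Put $\delta=1/48$, $\theta=\theta(\delta)$, $L=1+\lceil\log_2k\rceil$ and $g=2L\theta$. Initially all groups and edges are active. At the start of round $i=0,1,\dots$, we hold a fractional cover $x$ of the active edges. It is supported on the active groups and satisfies $x(\mathcal S_h)\le2^{-i}t_h$. The round has three steps.

1. Deactivate every active group with $2^{-i}t_h\le1$, and store its values of $x$ in a vector $\bar x$. *Defer* every active edge that has mass at least $1/2$ on these groups. The vector $2x$, restricted to the remaining groups, fractionally covers the remaining edges.
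2. Sample the active groups at rate $2gx$. Select the support, and deactivate the edges that it meets.
3. Solve an LP to find a fractional cover of the active edges, on the active groups, with budgets $2^{-i-1}t_h$. If there is none, or if the sample took more than $4g\,2^{-i}t_h$ sets from some group $h$, undo Step 2 and repeat it.

When no group is active, we cover the deferred edges by a net sampled in proportion to $\bar x$.

**Analysis.** The main point is that a single sample reduces all budgets at once.

**Lemma 3.** *Let $x$ be a fractional cover with $x(\mathcal S_h)\le t_h$, where there are at most $k$ groups and all $t_h\ge1$. Sample at rate $q=gx$. With probability at least $1/2$, we have $|R\cap\mathcal S_h|\le2gt_h$ for all $h$, and the missed edges have a fractional cover $x'$ with $x'(\mathcal S_h)\le t_h/4$ for all $h$.*

*Proof.* By the Poisson tail bound, the first property fails with probability at most $k\exp(-g/3)<1/4$.

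Give each $v\in\mathcal S_h$ the weight $w_v=1/t_h\le1$. For every nonempty set $I$ of groups, apply Lemma 2 to the subsystem on $V_I=\bigcup_{h\in I}\mathcal S_h$, and call the resulting vector $r^I$. On $V_I$ we have $w\cdot q\le g|I|$. By Markov's inequality,
$$\Pr\big[w\cdot r^I>2\delta g|I|\big]\le\exp(-\delta g|I|/16)\le\exp(-8L|I|).$$
These probabilities sum to at most $(1+\exp(-8L))^k-1<1/4$. Assume that none of these events occurs.

By LP duality, it suffices to show the following for each probability vector $(u_h)$: the missed edges have a fractional cover $x'$ with $\sum_hu_h\,x'(\mathcal S_h)/t_h\le1/4$.

Round $u_h$ up to the nearest number $u'_h$ of the form $2^j/k$ with integer $j\ge0$. Then $\sum_hu'_h\le3$, and at most $L$ values occur. Partition the groups according to $u'_h$, and let $r$ be the sum of the vectors $r^I$ over the parts $I$. Every missed edge has $r(e)\ge q(e)-L\theta\ge g/2$. So $x'=2r/g$ covers the missed edges, and
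$$\sum_hu'_h\frac{x'(\mathcal S_h)}{t_h}\le\frac2g\cdot2\delta g\sum_hu'_h\le12\delta=\frac14.\qquad∎$$

Apply Lemma 3 to $2x$ with budgets $2^{1-i}t_h$. Each attempt at a round succeeds with probability at least $1/2$. There are $O(\log(2\max_ht_h))$ rounds, and together they select at most $8gt_h$ sets from group $h$.

Each group is deactivated once, so $\bar x(\mathcal S_h)\le1$ and $\bar x(V)\le k$. Every deferred edge has $\bar x(e)\ge1/2$. By Lemma 1 and the net theorem, $O(\alpha\,\bar x(V)\log2k)$ samples from $\bar x/\bar x(V)$ meet all deferred edges with probability at least $3/4$. Each group receives $O(\alpha\log2k)$ of them in expectation. By Chernoff's bound, all groups receive $O(\alpha\log 2k)$ of them with probability at least $3/4$. We repeat the sampling until both events hold. This proves our first theorem.

**Theorem 1.** *Suppose a system has weighted gap at most $\alpha$. Given $k$ groups, budgets $t_h\ge1$ and a fractional cover within these budgets, one can find in expected polynomial time a cover with $|X\cap\mathcal S_h|=O(\alpha\log2k)\,t_h$ for all $h$. Under the supply assumption, this gives an $O(\alpha\log2k)$-approximation for Fair Set Cover with arbitrary shares.*

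## 5 Fair Set Cover without Large Trees

We now assume in addition that $\mathcal T_D$ is not a subsystem, and we remove the dependence on $k$. In §5.1 and §5.2, we fix a positive vector $x$ with
$$1\le x(e)\le2\quad\text{for every edge }e.\tag{3}$$
The groups play no role until §5.3.

### 5.1 Correlated Sets

Let $y$ be a probability distribution on the edges. Write $y(v)$ for the probability that a random edge contains $v$, and $y(u,v)$ for the probability that it contains both $u$ and $v$. We ignore edges and vertices of probability zero. For $\eta>0$, define
$$N_\eta(v)=\{u:\ y(u,v)\ge\eta\, y(v)\}.$$
By (3), $\sum_ux_u\,y(u,v)\le2y(v)$. Hence
$$x(N_\eta(v))\le2/\eta,\qquad\text{and similarly}\qquad\sum_vx_v\,y(v)\le2.\tag{4}$$

A pair $(e,v)$ with $v\in e$ is *$\eta$-bad* if $x(e\cap N_\eta(v))<\eta$. The next lemma shows that bad pairs are rare. In other words, a typical vertex of an edge locates a constant part of that edge inside a region of bounded mass. This step uses only the weighted gap.

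**Lemma 4.** *For every $0<\varepsilon<1$ there is $\eta=\phi(\alpha,\varepsilon)\in(0,1)$ such that, for every $y$,*
$$\sum_{(e,v)\ \eta\text{-bad}}y_e\,x_v\le\varepsilon.$$

*Proof.* Put $\delta=\varepsilon/4$, $g=\theta(\delta)/\delta$ and $\eta=\delta^2\exp(-2g)/12$. Apply Lemma 2 with $q=gx$ and $w_v=y(v)$. Let $z_v=r_v/q_v\in[0,1]$. Then
$$\sum_{v\in e}x_v(1-z_v)\le\delta\ \text{ for every missed }e,\qquad \mathbb E\sum_vx_v\,y(v)\,z_v\le2\delta.\tag{5}$$

Let $m_e=\exp(gx(e))\,\mathbf 1[e\text{ is missed}]$. Then $\mathbb Em_e=1$, and by (3) and convexity,
$$\operatorname{Cov}(m_e,m_{e'})=\exp(gx(e\cap e'))-1\le\exp(2g)\,x(e\cap e').$$
Define $M_v=\sum_{e:\,(e,v)\text{ bad}}y_em_e$, so that $\mathbb EM_v\le y(v)$. For a bad pair $(e,v)$, splitting $e$ into its parts inside and outside $N_\eta(v)$ gives
$$\sum_{e'\ni v}y_{e'}\,x(e\cap e')=\sum_{u\in e}x_u\,y(u,v)\le3\eta\,y(v).$$
Hence $\operatorname{Var}M_v\le3\eta\exp(2g)\,y(v)^2=(\delta y(v)/2)^2$.

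The sum in the lemma equals $\mathbb E\sum_vx_vM_v$. We bound it using
$$M_v\le M_v(1-z_v)+y(v)z_v+|M_v-\mathbb EM_v|.$$
By (5), the first term contributes at most $\delta\,\mathbb E\sum_ey_em_e=\delta$, and the second at most $2\delta$. By the variance bound and (4), the third contributes at most $\delta$. ∎

The relation $u\in N_\eta(v)$ need not be symmetric. In a tree, a node determines its ancestors but says little about which descendant is used. We show next that a system in which the relation is almost never symmetric must contain a large tree. Call $u$ and $v$, possibly equal, *$\eta$-close* if
$$y(u,v)\ge\eta\max\{y(u),y(v)\}.$$

**Lemma 5.** *There is $\eta=\eta(\alpha,D)\in(0,1)$ such that, if $\mathcal T_D$ is not a subsystem, then every $y$ satisfies*
$$\sum_ey_e\sum_{\substack{u,v\in e\\ \eta\text{-close}}}x_ux_v\ge\eta.$$

*Proof.* Put $\eta_0=1$ and $\eta_i=\phi(\alpha,\eta_{i-1}/(4D))$ for $1\le i\le D$. Then put
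$$K=\prod_{i=0}^D\frac2{\eta_i},\qquad P=2D^{2D},\qquad\zeta=\frac1{3PK},\qquad\Lambda=\frac{6PK}\zeta,\qquad\eta=\frac1{4DK\Lambda}.$$
Suppose that some $y$ violates the inequality. We construct a copy of $\mathcal T_D$.

*Step 1: a random chain.* Draw $e$ from $y$, and draw $v_0\in e$ in proportion to $x$. For $i=1,\dots,D$, abort if $(e,v_{i-1})$ is $\eta_i$-bad. Otherwise draw $v_i$ from $e\cap N_{\eta_i}(v_{i-1})$ in proportion to $x$. For every $0\le i\le D$ and every history,
$$\Pr[v_i=v\mid e,v_0,\dots,v_{i-1}]\le x_v/\eta_i.\tag{6}$$
By (6) and Lemma 4, the process aborts at step $i$ with probability at most $1/(4D)$.

Suppose that $v_i$ is drawn and $y(v_i)\le\Lambda y(v_{i-1})$. Then $v_{i-1}$ and $v_i$ are $\eta$-close, because $y(v_i,v_{i-1})\ge\eta_i\,y(v_{i-1})$ and $\eta\le\eta_i/\Lambda$. By (6) and the choice of $y$, this happens with probability at most $\eta/(\eta_{i-1}\eta_i)\le1/(4D)$.

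So with probability at least $1/2$, the process finishes and
$$y(v_i)>\Lambda\,y(v_{i-1})\qquad\text{for }i=1,\dots,D.\tag{7}$$
Let $\mu$ be the law of $(e,v_0,\dots,v_D)$ conditioned on this event.

*Step 2: the reversed chain is spread out.* Fix $0\le i<D$. For a suffix $\tau=(v_{i+1},\dots,v_D)$ in the support of $\mu$, write $x_\tau=\prod_{l>i}x_{v_l}$. Call $\tau$ *rare* if $\mu(\tau)<\zeta\,y(v_{i+1})\,x_\tau$.

In every such suffix, $v_l\in N_{\eta_l}(v_{l-1})$ for $l\ge i+2$. Summing first over $v_D$, then over $v_{D-1}$, and so on, (4) gives $\sum_\tau y(v_{i+1})\,x_\tau\le K$. Thus the suffix is rare with probability at most $\zeta K=1/(3P)$.

The event $v_i=v$ requires $v\in e$. So (6), together with a factor $2$ for the conditioning, gives
$$\mu(v_i=v,\ \tau)\le K\,y(v)\,x_v\,x_\tau.$$
If $\tau$ is not rare, it follows from (7) that $\mu(v_i=v\mid\tau)\le Kx_v/(\zeta\Lambda)$. Therefore, for every fixed edge $e'$,
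$$\mu(v_i\in e'\mid\tau)\le\frac{2K}{\zeta\Lambda}=\frac1{3P}.\tag{8}$$

*Step 3: growing the tree.* Label the complete $D$-ary tree of depth $D$ from the top down. The root receives a sample of $v_D$ under $\mu$. The children of a node receive independent samples of the next vertex of the reversed chain, conditioned on the labels from the root to that node. Finally, each leaf $\ell$ receives an edge $e_\ell$, drawn from $\mu$ conditioned on the labels of its path. Every path, together with its edge, has law $\mu$. In particular, $e_\ell$ contains all labels on the path to $\ell$.

Now let $b$ be a node not on that path. Generate everything outside the subtree of $b$ first. This fixes $e_\ell$ and the suffix $\tau$ above $b$, and the label of $b$ is then drawn from $\mu(\,\cdot\mid\tau)$. By (8) and the bound on rare suffixes, this label lies in $e_\ell$ with probability at most $2/(3P)$.

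There are at most $P$ pairs $(b,\ell)$. So with positive probability, the label of a non-root node lies in $e_\ell$ exactly when the node is on the path to $\ell$. Distinct nodes have distinct sets of leaves below them, so these labels are distinct. The edges $e_\ell$ are distinct as well. Together they form a subsystem isomorphic to $\mathcal T_D$, a contradiction. ∎

### 5.2 Bundling Algorithm

Let $\eta$ be as in Lemma 5. The lemma remains true when $\eta$ is decreased, so we may take it to be rational. Put $\gamma=\eta^3/64$.

**Algorithm.**

1. By linear programming, find a symmetric matrix $A\in[0,1]^{V\times V}$ with
$$\sum_ux_uA_{uv}\le2/\eta\ \text{ for all }v,\qquad\sum_{u,v\in e}x_ux_vA_{uv}\ge\eta\ \text{ for all }e.\tag{9}$$
2. For each edge $e$, start with $e^\circ=e$. While some $v\in e^\circ$ has $\sum_{u\in e^\circ}x_uA_{uv}<\eta/4$, delete $v$ from $e^\circ$.
3. Scan the edges. If an existing *bundle* $B$ has $x(e^\circ\cap B)\ge\gamma$, assign $e$ to $B$. Otherwise make $e^\circ$ a new bundle and assign $e$ to it.

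**Analysis.**

**Lemma 6.** *The LP (9) is feasible. Every bundle $B$ has $x(B)\le2$, and every edge $e$ assigned to it has $x(e\cap B)\ge\gamma$. Every vertex lies in at most $16/\eta^2$ bundles.*

*Proof.* The symmetric matrices in $[0,1]^{V\times V}$ that satisfy the first condition of (9) form a polytope. For any distribution $y$, the indicator matrix of the $\eta$-close pairs lies in this polytope, by (4). By Lemma 5, it satisfies the second condition on average over $y$. The minimax theorem now gives one matrix that satisfies the second condition for every edge.

Deleting $v$ in Step 2 decreases $\sum_{u,u'\in e^\circ}x_ux_{u'}A_{uu'}$ by less than $x_v\eta/2$. Since $x(e)\le2$, the total decrease is less than $\eta$. Thus $e^\circ$ stays nonempty, and the stopping rule gives $x(e^\circ)\ge\eta/4\ge\gamma$. This proves the claim about assigned edges. Each bundle is contained in an edge, so its mass is at most $2$.

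Suppose that $v$ lies in bundles $B_1,\dots,B_M$. The measure $\nu_u=x_uA_{uv}$ has total mass at most $2/\eta$. It satisfies $\nu(B_j)\ge\eta/4$ for all $j$, and $\nu(B_j\cap B_l)<\gamma$ for $j\ne l$. Put $S=\sum_j\nu(B_j)$, so that $M\le4S/\eta$. Cauchy–Schwarz, applied to $\sum_j\mathbf 1_{B_j}$, gives
$$S^2\le\frac2\eta\,(S+M^2\gamma)\le\frac{2S}\eta+\frac{S^2}2.$$
Hence $S\le4/\eta$ and $M\le16/\eta^2$. ∎

### 5.3 Rounding Algorithm

Now let $x$ be an arbitrary fractional cover, and discard the vertices with $x_v=0$. We also allow a cost vector $w\ge0$.

**Algorithm.** For each integer $i\ge0$, run the bundling algorithm with the vector $2^{-i}x$ on the edges with $2^i\le x(e)<2^{i+1}$. Let $s=O(\alpha\gamma^{-1}\log(4/\gamma))$ be the sample size in the net theorem for $\varepsilon=\gamma/2$. An *option* of a bundle is a set of at most $s$ vertices that meets all edges assigned to it. Enumerate the options, and consider the LP
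$$\min\sum_{B,Y}w(Y)\,\pi_{B,Y}\quad\text{s.t.}\quad\sum_Y\pi_{B,Y}=1\ \ \forall B,\qquad\sum_{B,Y}|Y\cap\mathcal S_h|\,\pi_{B,Y}\le C_1\,x(\mathcal S_h)\ \ \forall h,\qquad\pi\ge0.\tag{10}$$
Here $Y$ ranges over the options of $B$, and $C_1=64s/(\gamma\eta^2)$.

We round (10) by the standard iterated relaxation, in the spirit of Karp et al. [12]. Find an optimal extreme point and permanently fix its integral variables. Drop a group constraint whose coefficients on the remaining variables sum to at most $2s$, and repeat. When all variables are fixed, return the union of the chosen options.

**Analysis.** We first show that (10) is feasible. Consider a bundle $B$ at scale $i$, and draw $s$ vertices from $B$ in proportion to $x$. By Lemma 6, each assigned edge has measure at least $\gamma/2$. So the sample is an option with probability at least $3/4$. Let $\pi_{B,\cdot}$ be its law conditioned on this event.

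Under this law, each $v\in B$ appears with probability at most $2s\,2^{-i}x_v/\gamma$. Summing over at most $16/\eta^2$ bundles per scale, and then over all scales, gives at most $C_1x_v$. Thus (10) has a solution of cost at most $C_1\,w\cdot x$.

Next, suppose that an extreme point has $N>0$ fractional variables. They belong to at most $N/2$ bundles. They are determined by $N$ independent tight constraints, so at least $N/2$ group constraints remain. The coefficients of each variable in the group constraints sum to at most $s$. Hence one of these constraints has coefficient sum at most $2s$, and the algorithm can proceed. A dropped constraint is violated by at most $2s$ in the end, and the cost never increases. Taking $C=C_1+2s$, we obtain the following.

**Theorem 2.** *For every $\alpha\ge1$ and $D\ge2$ there is a constant $C=C(\alpha,D)$ with the following property. Suppose a system has weighted gap at most $\alpha$ and no subsystem $\mathcal T_D$. For every fractional cover $x$, every partition into groups and all costs $w\ge0$, there is a cover $X$ with*
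$$w(X)\le C\,w\cdot x\qquad\text{and}\qquad|X\cap\mathcal S_h|\le C\max\{1,x(\mathcal S_h)\}\ \text{ for all }h.$$
*For fixed $\alpha$ and $D$, it can be found in deterministic polynomial time. Under the supply assumption, this gives a $(C+1)$-approximation for Fair Set Cover with any number of groups and arbitrary shares.*

Our bounds on $C$ and on the exponent of the running time are towers of exponentials of height $O(D)$, because Lemma 5 applies Lemma 4 repeatedly.

## 6 The Dichotomy

It remains to show that the hypotheses of Theorem 2 are necessary. Example 1 does this for trees. Although Definition 2 mentions no weights, groups can simulate them. We use the grouping idea of Shmoys and Tardos [17].

**Lemma 7.** *Every hereditary class satisfies $\alpha(\mathcal C)\le8\beta$, where $\beta\ge1$ is any upper bound on $\sup_k\beta_k(\mathcal C)$.*

*Proof.* Take positive weights $w$ and a fractional cover $x$ of cost $\kappa$. The vertices of weight greater than $2\kappa$ have total mass at most $1/2$. Delete them, and put $x'_v=\min\{1,2x_v\}$ on the rest. This is a fractional cover of cost at most $2\kappa$.

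Sort the remaining vertices by decreasing weight. Cut the list into consecutive groups of $x'$-mass in $[1,2)$, allowing the last group to have less. Some cover uses at most $2\beta$ vertices from each group.

Weights in the first group are at most $2\kappa$. Weights in any later group are at most the fractional cost of the preceding group. Hence this cover costs at most $2\beta(2\kappa+w\cdot x')\le8\beta\kappa$. ∎

Combining the previous results gives the main theorem.

**Theorem 3.** *Let $\mathcal C$ be a hereditary class of set systems.*

1. *The fair gap $\beta_k(\mathcal C)$ is bounded independently of $k$ if and only if $\alpha(\mathcal C)<\infty$ and $\mathcal C$ omits some laminar system.*
2. *If $\alpha(\mathcal C)<\infty$ and $\mathcal C$ contains every laminar system, then, as $k\to\infty$,*
$$\Omega\Big(\frac{\log k}{\log\log k}\Big)\le\beta_k(\mathcal C)\le O\big(\alpha(\mathcal C)\log k\big).$$

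*Both statements remain true if only equal budgets, as in count-parity, are allowed.*

*Proof.* If $\alpha(\mathcal C)<\infty$ and $\mathcal C$ omits a laminar system, then it omits some $\mathcal T_D$, and Theorem 2 bounds the fair gap. If $\alpha(\mathcal C)=\infty$, the fair gap is unbounded by Lemma 7. If $\mathcal C$ contains every laminar system, Example 1 gives $\beta_k(\mathcal C)\ge D$ whenever $D^D\le k$. The upper bound in part 2 is Theorem 1. Finally, Example 1 and the proof of Lemma 7 use equal budgets. ∎

**Tightness of the product.** The factors $\alpha$ and $\log k$ in Theorem 1 cannot be replaced by their sum. For $a\le D$, take $a$ disjoint complete trees with branching $aD$ and depth $D$. Siblings form the groups. An edge is the union of one root-to-leaf path from each tree, with the roots removed.

Under any fractional cover, each edge has mass at least $1/a$ in one of the trees. A laminar system has an interval incidence matrix, and hence weighted gap one. So this system has weighted gap at most $a$.

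The constant vector $1/(aD)$ is a fractional cover with unit budgets. An integral cover must meet every path of some tree, so it contains a whole group. The loss is therefore $aD$ with $k\le(aD)^{D+1}$ groups, which is $\Omega(a\log k/\log\log k)$.

## 7 Related Work

Fair Set Cover, the supply assumption and the padding step come from [7]. Covering with group budgets was studied earlier by Chekuri and Kumar [6] and by Elkin and Kortsarz [9], with guarantees logarithmic in the number of elements.

For bounded VC-dimension, Dehghankar, Sintos and Asudeh [8] obtained an LP-based $O(\log\mathrm{OPT}\cdot\log k)$-approximation for fair hitting set. Zhou, Zhao, Cai and Zhang [19] improved it to $O(\log\mathrm{OPT})$. By Lemma 1, our hypothesis of bounded weighted gap is stronger than theirs. Under it, the dependence on $\mathrm{OPT}$ disappears. The hypothesis is known for many classes through the quasi-uniform sampling of Varadarajan [18] and Chan et al. [5]. We know of no earlier characterization of the classes with bounded fair gap.

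Inamdar and Varadarajan [11] also transfer LP guarantees from a class of set systems to a problem with groups, but their groups consist of elements. Fire containment on trees is covering with budgets on a laminar system whose groups are the levels. It has a constant-factor approximation that goes beyond its natural LP [1]. The hypergraph of paths and sibling sets in Example 1 is well known; see Pach, Tardos and Tóth [14].

The sum over small subsets of the sample in Lemma 2 follows the idea of sample compression [13]. The conclusion of that lemma resembles a hypergraph container statement [3, 16], with an integrality gap in place of codegree conditions.

## 8 Conclusion

On a hereditary class, the fair LP can be rounded with constant loss exactly when the weighted LP can and some laminar system is excluded. When the weighted gap is bounded and every laminar system occurs, the loss is $(\log k)^{1-o(1)}$. Two quantitative questions remain. Can $C(\alpha,D)$ be made polynomial in $\alpha$ and $D$? Does some class with bounded weighted gap have fair gap $\Theta(\log k)$?
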